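\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\MSE}{\textup{MSE}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\eps}{\varepsilon}

\title{A Density Theorem for Sampling Bandlimited Signals on Hyperfinite Graphs with Generic Weights}
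\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical sampling theorems relate the recovery of a bandlimited signal to the density of its samples. On graphs, recovery is usually decided by a rank condition, which ignores noise and does not say what a good sampling set looks like. This work proves a density theorem for white signals supported on a fixed band of the Laplacian spectrum. It is stated in terms of the \emph{deficiency} of a sampling set: the leverage that cannot be routed to the samples through edges of a given capacity. First, on every weighted graph, the interpolation mean-square error~(MSE) is at least the deficiency at a capacity logarithmic in the signal-to-noise ratio~(SNR), up to the number of eigenvalues near the cutoffs and a term that vanishes with the noise. The main result is a converse for hyperfinite graph families, such as planar graphs of bounded degree. For all edge weights outside a set of exponentially small volume, and for all $2^n$ sampling sets at once, the MSE is at most the deficiency at any prescribed capacity plus~$\eps n$. This holds above a non-explicit SNR threshold that does not depend on the number of nodes~$n$. Hence, on hyperfinite graphs with random weights of bounded density, Landau's density condition is almost surely necessary and sufficient for the error floor per node to vanish. An example shows that some weights must be excluded.
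\end{abstract}

\section{Introduction}

Graph signal processing~(GSP) carries the tools of Fourier analysis over to data indexed by the nodes of a network~\cite{Shuman,Sandryhaila}. One of its first questions is which sets of nodes determine a bandlimited signal~\cite{Tanaka}. Without noise, the answer is that a submatrix of the graph Fourier basis must have full column rank~\cite{Chen15,Anis}. This criterion hardly distinguishes between sampling sets. On a connected graph with generic weights, it is met by every set that is at least as large as the bandwidth, including one packed into a corner of the graph~(see Lemma~\ref{L:minors}).

Noise does distinguish between them. Chamon and Ribeiro~\cite{Chamon} posed noisy interpolation as a Bayesian problem and looked for two things: \emph{universal} bounds on the mean-square error~(MSE), valid for every sampling set, and a form of supermodularity that would explain the success of greedy selection. They obtained both, but each degenerates as the signal-to-noise ratio~(SNR) grows. Their lower bound depends on the sampling set only through its size and tends to zero, and so does their bound on the supermodularity parameter. Other works produce particular good sets. Random sampling according to the leverage scores is stable after logarithmic oversampling~\cite{Puy}~(see also~\cite{Chen16}), and subset selection and determinantal methods need fewer samples~\cite{Avron,Derezinski}. These results do not tell how a given set will perform. Poincar\'e-type inequalities do give sufficient conditions for a given set~\cite{Pesenson,FuhrPesenson}, but in general not at the critical sampling rate.

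In classical signal processing, the corresponding question is addressed by density theorems. Landau proved that a stable sampling set must have, in every large region, about as many points as the signal has degrees of freedom there~\cite{Landau}. This necessary condition has been extended to a broad class of reproducing kernel Hilbert spaces~\cite{Fuhr}. Sufficiency is much rarer. Beurling's theorem gives it for an interval of frequencies on the line, but it fails for multiband signals and in higher dimensions because a sufficiently dense set can still alias~\cite{Olevskii}. One might expect irregular domains to behave worse.

In this work, we show that on a large class of graphs irregularity removes aliasing, so that density is the only obstruction left at high SNR. We measure the failure of Landau's condition by a minimum cut that we call the deficiency, which is an exactly supermodular function of the sampling set~(Section~\ref{S:Model}). The deficiency gives a lower bound on the MSE on every graph~(Section~\ref{S:Lower}). Our main result is the corresponding upper bound~(Section~\ref{S:Upper}). It applies to a fixed band of Laplacian frequencies on hyperfinite graphs, a class that includes grids, bounded-degree planar graphs, and nearest-neighbor graphs in fixed dimension. It excludes an exponentially small set of edge weights and then holds for all sampling sets at once. It is accurate to within~$\eps n$ on a graph with~$n$ nodes, so it is informative when the bandwidth is proportional to~$n$. The SNR it requires is independent of~$n$, although we obtain no practical estimate of it.

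For such graphs with random weights of bounded density, the two bounds determine the error floor of every sequence of sampling sets~(Section~\ref{S:Applications}). The floor vanishes if and only if Landau's condition holds. If the graphs are connected, independent leverage score sampling has no floor even when the expected number of samples equals the bandwidth.

Several ingredients come from earlier work. The lower bound adapts Landau's method of counting concentrated signals. The step from a large Galois group to non-vanishing eigenvector minors is due to Emmrich~\cite{Emmrich}, and other exact properties of Laplacian eigenvectors under generic weights appear in~\cite{Pineda}. Such algebraic statements give no control that is uniform in~$n$. To obtain it, we count small singular values through a determinant, as in L\"uck's approximation theorem~\cite{Luck}, and use a Cartan-type polynomial estimate in a fractional moment form reminiscent of~\cite{Aizenman}. To our knowledge, the new steps are the comparison of a graph with its disconnected pieces~(Lemma~\ref{L:cut}) and the use of several SNR scales to cover all sampling sets.

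\textbf{Notation}: Vectors and matrices are set in boldface and sets in calligraphic type. The restriction of~$\bx$ to~$\cS$ is~$\bx_\cS$, and $\bm{X}_{\cS,\cU}$ is the submatrix with rows in~$\cS$ and columns in~$\cU$. We write~$\preceq$ for the semidefinite order, $\|\cdot\|_*$ for the nuclear norm, and~$\log$ for the natural logarithm. For a set of nodes~$\cU$, $\cU^c$ is its complement and~$\partial\cU$ is the set of edges with exactly one end in~$\cU$. Volume means Lebesgue measure.

\section{Sampling and Deficiency of Graph Signals}\label{S:Model}

Let~$\mathbb{G}=(\cV,\cE)$ be a simple undirected graph with~$n$ nodes and edge weights~$\bw\in[0,1]^{\cE}$. Its Laplacian is
\[
\bL(\bw)=\sum_{e\in\cE} w_e\,\bm{a}_e\bm{a}_e^T ,
\]
where~$\bm{a}_e$ is the difference of the indicator vectors of the two ends of~$e$. Let~$\bV$ be an orthogonal matrix of eigenvectors of~$\bL(\bw)$.

A \emph{band} is a finite union of intervals~$\Omega\subset[0,\infty)$ whose boundary relative to~$[0,\infty)$ consists of~$q\geq1$ positive numbers, called \emph{cutoffs}. The low-pass band~$[0,\omega]$, for example, has the single cutoff~$\omega>0$. Let~$\cK$ index the eigenvalues in~$\Omega$, let~$\bV_\cK$ collect the corresponding columns of~$\bV$, and let~$d=|\cK|$ be the bandwidth. A signal is \emph{bandlimited} if it lies in the range of the projector~$\bP=\bV_\cK\bV_\cK^T$. We write~$N_\eta(\bw)$ for the number of eigenvalues of~$\bL(\bw)$ at distance less than~$\eta$ from a cutoff.

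\subsection{Interpolation error}

We use the homoscedastic model of~\cite{Chamon}. The signal has zero mean and covariance~$\bP$. It is observed on~$\cS\subseteq\cV$ in uncorrelated white noise of variance~$1/\gamma$, and we call~$\gamma$ the SNR. By~\cite[Prop.~1]{Chamon}, the best linear interpolator has error
\begin{equation}\label{E:mse}
\MSE_\gamma(\cS)=\Tr\left[\left(\bI+\gamma\,\bV_{\cS,\cK}^T\bV_{\cS,\cK}\right)^{-1}\right].
\end{equation}
This quantity lies in~$[0,d]$ and is non-increasing in both~$\gamma$ and~$\cS$. One additional sample lowers it by at most~$1$, since it changes the inverse in~\eqref{E:mse} by a matrix of rank at most one and norm at most one.

\subsection{Deficiency of a sampling set}

The \emph{leverage score} of node~$i$ is~$\ell_i=P_{ii}\in[0,1]$. Put~$\ell(\cU)=\sum_{i\in\cU}\ell_i$. Since~$\ell(\cV)=d$, we may regard~$\ell(\cU)$ as the number of degrees of freedom located in~$\cU$. For~$\tau\geq0$, the \emph{deficiency} of~$\cS$ at \emph{capacity}~$\tau$ is
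\begin{equation}\label{E:def}
\Delta_\tau(\cS)=\max_{\cU\subseteq\cV}\ \Big[\,\ell(\cU)-|\cS\cap\cU|-\tau|\partial\cU|\,\Big].
\end{equation}
It is the largest shortage of samples in a region when each boundary edge may make up for~$\tau$ of them. It is non-increasing in~$\tau$ and in~$\cS$, and it is at least~$\max(d-|\cS|,0)$.

\begin{proposition}\label{P:def}
(i)~Join a source to each node~$i$ with capacity~$\ell_i$, give each edge of~$\mathbb{G}$ capacity~$\tau$ in both directions, and join each node of~$\cS$ to a sink with capacity~$1$. The maximum flow in this network is~$d-\Delta_\tau(\cS)$.

(ii)~The function~$\Delta_\tau$ is supermodular:
$\Delta_\tau(\cS)+\Delta_\tau(\cS')\leq\Delta_\tau(\cS\cup\cS')+\Delta_\tau(\cS\cap\cS')$.
\end{proposition}

\begin{proof}
The cut that places~$\cU$ on the side of the source has capacity~$d-\ell(\cU)+\tau|\partial\cU|+|\cS\cap\cU|$, so~(i) is the max-flow min-cut theorem. For~(ii), let~$\cU$ and~$\cU'$ attain~\eqref{E:def} for~$\cS$ and~$\cS'$. Use the region~$\cU\cap\cU'$ for~$\cS\cup\cS'$ and the region~$\cU\cup\cU'$ for~$\cS\cap\cS'$. The claim follows because~$\ell$ is additive, $|\partial\,\cdot\,|$ is submodular, and, node by node,
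\[
|(\cS\cup\cS')\cap\cU\cap\cU'|+|\cS\cap\cS'\cap(\cU\cup\cU')|\leq|\cS\cap\cU|+|\cS'\cap\cU'|. \qedhere
\]
\end{proof}

\section{A Universal Lower Bound on the Interpolation MSE}\label{S:Lower}

Both of our bounds replace the projector~$\bP$ by a rational graph filter whose order is logarithmic in its accuracy. The construction is standard.

\begin{lemma}\label{L:filter}
For every band~$\Omega$ and~$\eta>0$ there is a constant~$c=c(\Omega,\eta)\geq1$ with the following property. For each~$\gamma\geq2$, some real polynomial~$h$ of degree at most~$c\log\gamma$ maps~$[0,1]$ into~$[0,1]$ and satisfies
\begin{equation}\label{E:filter}
\left|h\!\left(\frac1{1+\lambda}\right)-1_\Omega(\lambda)\right|\leq\frac1\gamma
\end{equation}
for all~$\lambda\geq0$ at distance at least~$\eta$ from the cutoffs.
\end{lemma}

\begin{proof}
Take a continuous~$\varphi:[0,\infty)\to[0,1]$ that agrees with~$1_\Omega$ at those~$\lambda$. It is eventually constant, so~$t\mapsto\varphi(1/t-1)$ extends continuously to~$[0,1]$. Some Bernstein polynomial~$p:[0,1]\to[0,1]$ approximates this function within~$1/4$. Let
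\[
h=\sum_{i>m/2}\binom mi p^i(1-p)^{m-i},\qquad m=\lceil8\log\gamma\rceil\leq10\log\gamma .
\]
Hoeffding's inequality bounds the left side of~\eqref{E:filter} by~$e^{-m/8}$. Take~$c=10\max(\deg p,1)$.
\end{proof}

We call~$h$ a \emph{filter of accuracy~$1/\gamma$} and write
\[
\bT(\bw)=(\bI+\bL(\bw))^{-1},\qquad \bF(\bw)=h(\bT(\bw)),
\]
so that~$\bm0\preceq\bF(\bw)\preceq\bI$. If~$\bw$ and~$\bw'$ differ on~$k$ edges, then
\begin{equation}\label{E:rank}
\rank\left[\bF(\bw)-\bF(\bw')\right]\leq k\deg h .
\end{equation}
Indeed, with primes denoting evaluation at~$\bw'$, the matrix~$\bT-\bT'=\bT(\bL'-\bL)\bT'$ has rank at most~$k$. Moreover,
\begin{equation}\label{E:telescope}
\bT^m-\bT'^m=\sum_{i=0}^{m-1}\bT^i(\bT-\bT')\bT'^{\,m-1-i},
\end{equation}
so the range of~$\bF-\bF'$ lies in the sum of the ranges of~$\bT^i(\bT-\bT')$ for~$0\leq i<\deg h$.

\begin{theorem}\label{T:lower}
Let~$\Omega$ be a band, $\eta>0$, and~$c=c(\Omega,\eta)$. For every weighted graph, every~$\cS\subseteq\cV$, and every~$\gamma\geq2$,
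\begin{equation}\label{E:lower}
\MSE_\gamma(\cS)\geq\Delta_{c\log\gamma}(\cS)-N_\eta(\bw)-\frac{3n}{\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
Fix~$\cU\subseteq\cV$ and a filter of accuracy~$1/\gamma$, and put~$r=c\,|\partial\cU|\log\gamma+N_\eta(\bw)$. Setting the weights on~$\partial\cU$ to zero makes~$\bF$ block diagonal. By~\eqref{E:rank}, the block~$\bF(\bw)_{\cU^c,\cU}$ therefore has rank at most~$c\,|\partial\cU|\log\gamma$. By~\eqref{E:filter}, $\bP-\bF(\bw)$ is the sum of a matrix of rank at most~$N_\eta(\bw)$ and a matrix of norm at most~$1/\gamma$. Hence at most~$r$ singular values of~$\bP_{\cU^c,\cU}$ exceed~$1/\gamma$.

Since~$\bP$ is a projector,
\[
\bP_{\cU,\cU}-\bP_{\cU,\cU}^2=\bP_{\cU^c,\cU}^T\bP_{\cU^c,\cU}.
\]
Thus all but at most~$r$ of the eigenvalues~$\mu\in[0,1]$ of~$\bP_{\cU,\cU}$ satisfy~$\mu(1-\mu)\leq\gamma^{-2}$, and so~$\min(\mu,1-\mu)\leq2\gamma^{-2}$. Let~$m$ be the number of eigenvalues that are at least~$1-2\gamma^{-2}$. Taking the trace gives
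\[
\ell(\cU)\leq m+r+2n\gamma^{-2}.
\]

The matrices~$\bP_{\cU,\cU}$ and~$\bV_{\cU,\cK}^T\bV_{\cU,\cK}$ have the same nonzero eigenvalues. There is therefore an $m$-dimensional space of bandlimited signals with~$\|\bx_{\cU^c}\|^2\leq2\gamma^{-2}\|\bx\|^2$. Those that also vanish on~$\cS\cap\cU$ form a space of dimension at least~$m-|\cS\cap\cU|$, on which~$\|\bx_\cS\|^2\leq2\gamma^{-2}\|\bx\|^2$. By the Courant--Fischer theorem, at least that many eigenvalues of~$\bV_{\cS,\cK}^T\bV_{\cS,\cK}$ are at most~$2\gamma^{-2}$. Each contributes at least~$1-2/\gamma$ to~\eqref{E:mse}, whence
\[
\MSE_\gamma(\cS)\geq m-|\cS\cap\cU|-\frac{2n}\gamma\geq\ell(\cU)-|\cS\cap\cU|-r-\frac{3n}{\gamma}.
\]
Maximizing over~$\cU$ yields~\eqref{E:lower}.
\end{proof}

Apart from the modes near the cutoffs, Theorem~\ref{T:lower} says that an edge conveys at most~$c\log\gamma$ degrees of freedom. A shortage of samples in a large region with a short boundary cannot be offset by a surplus elsewhere, even when the noiseless rank condition holds.

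\section{A Universal Upper Bound for Generic Weights}\label{S:Upper}

\subsection{Hyperfinite graphs and the density theorem}

A \emph{$(\delta,R)$-partition} of a graph divides its~$n$ nodes into \emph{cells} of at most~$R$ nodes, each inducing a connected subgraph, so that at most~$\delta n$ edges join different cells. These are the \emph{cut edges}. A family~$\mathfrak{G}$ of graphs is \emph{hyperfinite}~\cite{Elek} if for every~$\delta>0$ there is an~$R$ such that each of its members has a $(\delta,R)$-partition. Taking~$\delta=1$ shows that~$|\cE|\leq\beta n$ throughout the family, for some constant~$\beta$.

Subgraphs of grids of a fixed dimension form a hyperfinite family. By separator theorems, so do bounded-degree graphs that are planar~\cite{Lipton} or exclude a fixed minor~\cite{Alon}, and the $k$-nearest-neighbor graphs of point sets for fixed~$k$ and fixed dimension~\cite{Miller}.

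\begin{theorem}\label{T:main}
Let~$\mathfrak{G}$ be a hyperfinite family, $\Omega$ a band, and~$\eps,C>0$. There is a constant~$c$, and for every~$\tau\geq0$ a threshold~$\gamma_0$, such that the following holds. For each $n$-node graph in~$\mathfrak{G}$ there is a subset of~$[0,1]^{\cE}$ of volume at most~$e^{-Cn}$ such that, for all weights~$\bw$ outside it,
\begin{equation}\label{E:main}
\Delta_{c\log\gamma}(\cS)-\eps n\ \leq\ \MSE_\gamma(\cS)\ \leq\ \Delta_\tau(\cS)+\eps n
\qquad\text{for all }\cS\subseteq\cV\text{ and all }\gamma\geq\gamma_0 .
\end{equation}
Here~$c$ depends only on~$(\mathfrak{G},\Omega,\eps,C)$, and~$\gamma_0$ only on these and~$\tau$.
\end{theorem}

The exceptional set does not depend on~$\cS$, so the sampling set may be chosen after the weights are known. Since~$C$ is arbitrary and~$|\cE|\leq\beta n$, the theorem applies with probability~$1-e^{-n}$ whenever the weights are independent with densities bounded by a fixed constant. In particular, it covers any prescribed weights after independent uniform perturbations, within~$[0,1]$, of any fixed positive size. By Proposition~\ref{P:def}, both sides of~\eqref{E:main} are supermodular in~$\cS$ and can be evaluated from the leverage scores by a maximum flow.

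The proof compares the graph with the disjoint union of its cells. The cells themselves are handled by an algebraic fact, proved in Appendix~\ref{A:minors}.

\begin{lemma}\label{L:minors}
Fix a connected graph and a band. For almost every~$\bw$, the eigenvalues of~$\bL(\bw)$ are simple, none of them is a cutoff, and every square submatrix of~$\bV$ is invertible.
\end{lemma}

For a cell with the Laplacian of its induced subgraph, define its \emph{margin} as the smaller of two numbers: the distance from its spectrum to the cutoffs, and the least singular value among the square submatrices of its eigenvector matrix. If the spectrum is not simple, the margin is zero. Lemma~\ref{L:minors} says that the margin is positive for almost all weights.

\begin{lemma}\label{L:cells}
For all~$R,\eps,C>0$ there is a~$\sigma>0$ with the following property. Given any partition of an $n$-node graph into connected cells of at most~$R$ nodes, the cells with margin below~$\sigma$ contain at most~$\eps n$ nodes in total, except on a set of weights of volume at most~$e^{-Cn}$.
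\end{lemma}

\begin{proof}
Draw~$\bw$ uniformly. There are finitely many graphs on at most~$R$ nodes, so for some~$\sigma>0$ each cell has margin below~$\sigma$ with probability at most~$e^{-(C+1)R/\eps}$. These events are independent across cells. Failure requires more than~$\eps n/R$ of them to occur. A union bound over at most~$2^n$ collections of cells gives~$2^ne^{-(C+1)n}\leq e^{-Cn}$.
\end{proof}

The difficulty lies in putting the cut edges back. By~\eqref{E:rank}, $\delta n$ edges may affect~$c\,\delta n\log\gamma$ dimensions. This is useful only if~$\delta\log\gamma$ is small, yet a smaller~$\delta$ means larger cells, smaller margins, and thus a larger~$\gamma$. We break this circle by working with the determinant
\begin{equation}\label{E:Q}
Q(\bw)=\det\left[\bI+\gamma\,\bF(\bw)_{\cS,\cS}\right]\geq1 .
\end{equation}
Each well-observed dimension contributes about~$\log\gamma$ to~$\log Q$. The next lemma shows that an edge with a random weight typically costs only~$O(\deg h)=O(\log\gamma)$. That is a bounded number of dimensions, however large~$\gamma$ is.

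\begin{lemma}\label{L:cut}
Let~$h$ be a polynomial of degree at most~$D$, $D>0$, that is non-negative on~$[0,1]$. Fix~$\gamma>0$ and~$\cS$, and define~$Q$ by~\eqref{E:Q}. Fix~$k$ edges and let~$\bw^\circ$ be~$\bw$ with their weights set to zero. If~$\bw$ is uniform on an axis-parallel cube of side~$b$ contained in~$[0,1]^{\cE}$, then for every~$t>0$,
\begin{equation}\label{E:cut}
\Pr\left[Q(\bw)\leq e^{-t}Q(\bw^\circ)\right]\leq\left(\frac{10}{\sqrt b}\right)^{k}e^{-t/(2D)} .
\end{equation}
\end{lemma}

\subsection{Proof of Lemma~\ref{L:cut}}

Consider first a single edge~$e$, with all other weights fixed and non-negative. Let~$\bT_0$ be the value of~$\bT$ at~$w_e=0$. The matrix inversion lemma gives
\[
\bT=\bT_0-s\,\bm{u}\bm{u}^T,\qquad \bm{u}=\bT_0\bm{a}_e,\qquad s=\frac{w_e}{1+w_e\,\bm{a}_e^T\bT_0\bm{a}_e}.
\]
Since~$0\leq\bm{a}_e^T\bT_0\bm{a}_e\leq2$, we have~$s\in[0,1]$ and~$ds/dw_e\geq1/9$. The density of~$s$ is therefore at most~$\rho=9/b$.

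We claim that~$Q$ is a polynomial of degree at most~$D$ in~$s$, whatever the size of~$\cS$. Factoring~$h$ over~$\mathbb{C}$ writes~$\bF$ as a constant times a product of at most~$D$ matrices~$\bT_0-\zeta\bI-s\bm{u}\bm{u}^T$. Every minor of such a matrix is affine in~$s$, because~$s$ multiplies a matrix of rank one. By the Cauchy--Binet formula, every minor of~$\bF$ has degree at most~$D$ in~$s$. The claim follows because~$Q$ is a linear combination of principal minors of~$\bF$.

Let~$z_1,\dots,z_m\in\mathbb{C}$, $m\leq D$, be the roots of this polynomial. Then
\[
\frac{Q|_{w_e=0}}{Q}=\prod_{i=1}^m\frac{|z_i|}{|s-z_i|}\leq\prod_{i=1}^m\left(1+\frac1{|s-z_i|}\right).
\]
For any~$z\in\mathbb{C}$, the density bound yields
\[
\E\left(1+\frac1{|s-z|}\right)^{1/2}\leq1+2\rho\int_0^{1/(2\rho)}\frac{dy}{\sqrt y}=1+\sqrt{8\rho}\leq\frac{10}{\sqrt b}.
\]
Each factor~$1+1/|s-z_i|$ is at least~$1$ and~$m\leq D$, so H\"older's inequality gives
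\begin{equation}\label{E:moment}
\E\left(\frac{Q|_{w_e=0}}{Q}\right)^{1/(2D)}\leq\frac{10}{\sqrt b}.
\end{equation}

For~$k$ edges, let~$\bw^{(i)}$ be~$\bw^\circ$ with the first~$i$ of them restored, so that
\[
\frac{Q(\bw^\circ)}{Q(\bw)}=\prod_{i=1}^k\frac{Q(\bw^{(i-1)})}{Q(\bw^{(i)})}.
\]
The $i$-th factor does not involve the edges restored after the $i$-th. Integrating over the~$k$ weights in reverse order and using~\eqref{E:moment} each time gives~$\E[Q(\bw^\circ)/Q(\bw)]^{1/(2D)}\leq(10/\sqrt b)^k$. Markov's inequality yields~\eqref{E:cut}.\hfill$\square$

\subsection{Proof of Theorem~\ref{T:main}}

We may assume~$\eps\leq1/2$, and it suffices to prove~\eqref{E:main} with~$13\eps$ in place of~$\eps$. One application of Lemma~\ref{L:cut} fails with a probability that is exponentially small, but too large for a union bound over~$2^n$ sets. We therefore apply it at several SNRs, each time drawing on finer digits of the weights. Success at any one of them will be enough.

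\emph{Step 1: the spectrum near the cutoffs.}
Setting~$k$ weights to zero subtracts a positive semidefinite matrix of rank at most~$k$ from~$\bL$. By interlacing, the number of eigenvalues in any interval changes by at most~$k$, so that
\begin{equation}\label{E:interlace}
|N_\eta(\bw)-N_\eta(\bw^\circ)|\leq qk .
\end{equation}
Take an $(\eps/(2q),R_0)$-partition, with~$R_0$ given by hyperfiniteness. Let~$\eta$ be the number~$\sigma$ supplied by Lemma~\ref{L:cells} for~$(R_0,\eps/2,C+2)$. Outside a set of volume~$e^{-(C+2)n}$, the cells have in total at most~$\eps n/2$ eigenvalues at distance less than~$\eta$ from a cutoff. Then~\eqref{E:interlace} gives
\begin{equation}\label{E:window}
N_\eta(\bw)\leq\eps n .
\end{equation}
From now on~$\eta$ and~$c=c(\Omega,\eta)$ are fixed. Neither depends on~$\tau$. For~$\gamma\geq3/\eps$, the lower bound follows from~\eqref{E:window} and Theorem~\ref{T:lower}.

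\emph{Step 2: choice of scales.}
We first record how~\eqref{E:Q} varies with the weights. On matrices~$\succeq\bI$, the function~$\log\det$ is $1$-Lipschitz for the nuclear norm. If~$h(t)=\sum_i\theta_it^i$, then~\eqref{E:telescope} and~$\|\bT\|\leq1$ give
\begin{equation}\label{E:lip}
|\log Q(\bw)-\log Q(\bw')|\leq\gamma\Big(\sum_i i|\theta_i|\Big)\|\bL-\bL'\|_*\leq2\beta n\gamma\Big(\sum_i i|\theta_i|\Big)\|\bw-\bw'\|_\infty .
\end{equation}

Let~$J=\lceil8c(C+3)/\eps\rceil$ and~$b_1=1$. For~$j=1,\dots,J$, make the following choices in order.
\begin{enumerate}
\item Choose~$\delta_j>0$ such that
\begin{equation}\label{E:delta}
\delta_j\max\left\{\tau,\ q,\ c\log\frac1\eps\right\}\leq\eps
\qquad\text{and}\qquad
\delta_j\log\frac{10}{\sqrt{b_j}}\leq\frac{\eps}{8c}.
\end{equation}
\item Choose~$R_j$ such that every graph in~$\mathfrak{G}$ has a $(\delta_j,R_j)$-partition.
\item Let~$\sigma_j$ be supplied by Lemma~\ref{L:cells} for~$(R_j,\eps,C+2+J)$.
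\item Choose~$\gamma_j$ such that
\begin{equation}\label{E:gamma}
\gamma_j^{\eps}\geq\max\{e^4,\ 2/\sigma_j^2\}.
\end{equation}
Let~$h_j$ be a filter of accuracy~$1/\gamma_j$, and let~$Q_{j,\cS}$ be the determinant~\eqref{E:Q} formed with~$h_j$ and~$\gamma_j$.
\item Choose~$b_{j+1}$ such that~$b_j/b_{j+1}$ is an integer and~$\log Q_{j,\cS}$ changes by at most~$n$ whenever each weight changes by at most~$b_{j+1}$. By~\eqref{E:lip}, one choice serves all graphs in~$\mathfrak{G}$ and all~$\cS$.
\end{enumerate}
None of these numbers depends on the graph. Set~$\gamma_0=\max_j\gamma_j/\eps$, which exceeds~$3/\eps$.

Now fix a graph in~$\mathfrak{G}$ and a $(\delta_j,R_j)$-partition of it for each~$j$. Let~$\bw^{[j]}$ be~$\bw$ with the cut edges of the $j$-th partition set to zero.

\emph{Step 3: the exceptional set.}
For each~$\cS$ and~$j$, let
\[
\cX_j(\cS)=\left\{\bw:\ Q_{j,\cS}(\bw)<\gamma_j^{-\eps n}\,Q_{j,\cS}(\bw^{[j]})\right\}.
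\]
Divide~$[0,1]^{\cE}$ into nested grids of cubes of sides~$b_1,\dots,b_{J+1}$, ignoring their boundaries, which have volume zero. Let~$\cX_j^+(\cS)$ be the union of the cubes of side~$b_{j+1}$ that meet~$\cX_j(\cS)$. Within one such cube, each of~$\log Q_{j,\cS}(\bw)$ and~$\log Q_{j,\cS}(\bw^{[j]})$ varies by at most~$n$. Hence, by~\eqref{E:gamma}, every~$\bw\in\cX_j^+(\cS)$ satisfies
\[
Q_{j,\cS}(\bw)\leq e^{2n}\gamma_j^{-\eps n}\,Q_{j,\cS}(\bw^{[j]})\leq\gamma_j^{-\eps n/2}\,Q_{j,\cS}(\bw^{[j]}).
\]
Apply Lemma~\ref{L:cut} on a cube of side~$b_j$, with~$k\leq\delta_jn$, $D=c\log\gamma_j$, and~$t=(\eps n/2)\log\gamma_j$. The factor~$\log\gamma_j$ cancels in~$t/(2D)$. By~\eqref{E:delta}, the fraction of the cube occupied by~$\cX_j^+(\cS)$ is at most
\[
\exp\left(\frac{\eps n}{8c}-\frac{\eps n}{4c}\right)=e^{-\eps n/(8c)} .
\]
The set~$\cX_1^+(\cS)\cap\dots\cap\cX_{j-1}^+(\cS)$ is a union of cubes of side~$b_j$. Induction on~$j$ therefore shows that~$\bigcap_{j\leq J}\cX_j^+(\cS)$ has volume at most~$e^{-J\eps n/(8c)}\leq e^{-(C+3)n}$.

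We discard three kinds of weights: those that violate~\eqref{E:window}, those that lie in~$\bigcap_j\cX_j(\cS)$ for some~$\cS$, and those for which, for some~$j$, the cells of the $j$-th partition with margin below~$\sigma_j$ contain more than~$\eps n$ nodes. Their total volume is at most
\[
e^{-(C+2)n}+2^ne^{-(C+3)n}+Je^{-(C+2+J)n}\leq3e^{-(C+2)n}\leq e^{-Cn}.
\]

Fix any remaining~$\bw$ and any~$\cS$. There is a~$j$ such that
\begin{equation}\label{E:good}
Q_{j,\cS}(\bw)\geq\gamma_j^{-\eps n}\,Q_{j,\cS}(\bw^{[j]}).
\end{equation}
The rest of the proof is deterministic and uses only the $j$-th partition.

\emph{Step 4: counting modes in the cells.}
Let~$\bP^\circ$ be the spectral projector of~$\bL(\bw^{[j]})$ for the eigenvalues that lie in~$\Omega$ at distance at least~$\eta$ from the cutoffs. It is block diagonal. Let~$d_\cB$ be the rank of its block on the cell~$\cB$, and put
\[
m_\cB=\min\{d_\cB,\ |\cS\cap\cB|\},\qquad M=\sum_\cB m_\cB .
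\]
By~\eqref{E:interlace}, \eqref{E:window}, and~\eqref{E:delta}, we have~$N_\eta(\bw^{[j]})\leq2\eps n$. Let~$\bF_0$ be formed with a filter of accuracy~$\eps$. By~\eqref{E:rank} and~\eqref{E:delta}, the matrix~$\bF_0(\bw)-\bF_0(\bw^{[j]})$ has rank at most~$\eps n$, and its norm is at most~$1$. Together with~\eqref{E:filter}, this gives
\begin{align*}
\|\bP-\bP^\circ\|_*&\leq\|\bP-\bF_0(\bw)\|_*+\|\bF_0(\bw)-\bF_0(\bw^{[j]})\|_*+\|\bF_0(\bw^{[j]})-\bP^\circ\|_*\\
&\leq2\eps n+\eps n+3\eps n=6\eps n .
\end{align*}
Let~$\cU$ be the union of the cells with~$|\cS\cap\cB|<d_\cB$. Its boundary consists of cut edges, so~$\tau|\partial\cU|\leq\eps n$. Therefore
\begin{equation}\label{E:M}
M=|\cS\cap\cU|+\Tr\bP^\circ_{\cU^c,\cU^c}\geq|\cS\cap\cU|+d-\ell(\cU)-6\eps n\geq d-\Delta_\tau(\cS)-7\eps n .
\end{equation}

\emph{Step 5: from the cells to the graph.}
Let~$\bF$ be formed with~$h_j$. By~\eqref{E:filter}, $\bF(\bw^{[j]})\succeq\bP^\circ/2$, so
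\[
Q_{j,\cS}(\bw^{[j]})\geq\prod_\cB\det\left(\bI+\frac{\gamma_j}2\,\bm{Y}_\cB\bm{Y}_\cB^T\right),
\]
where~$\bm{Y}_\cB$ is an~$|\cS\cap\cB|\times d_\cB$ submatrix of the eigenvector matrix of~$\cB$. If the margin of~$\cB$ is at least~$\sigma_j$, then~$\bm{Y}_\cB$ has~$m_\cB$ singular values that are at least~$\sigma_j$, because any of its~$m_\cB\times m_\cB$ submatrices does. By~\eqref{E:gamma}, the factor of such a cell is at least~$\gamma_j^{(1-\eps)m_\cB}$. The other factors are at least~$1$, and their cells contribute at most~$\eps n$ to~$M$. Since~$M\leq n$, we obtain~$Q_{j,\cS}(\bw^{[j]})\geq\gamma_j^{M-2\eps n}$. Then~\eqref{E:good} gives
\begin{equation}\label{E:Qlow}
Q_{j,\cS}(\bw)\geq\gamma_j^{M-3\eps n}.
\end{equation}

Let~$r$ be the number of eigenvalues of~$\bP_{\cS,\cS}$ that exceed~$1/\gamma_j$. By~\eqref{E:filter} and~\eqref{E:window},
\[
\bF(\bw)\preceq\bP+\bm{\Pi}+\gamma_j^{-1}\bI
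\]
for a projector~$\bm{\Pi}$ of rank at most~$\eps n$. So at most~$r+\eps n$ eigenvalues of~$\bF(\bw)_{\cS,\cS}$ exceed~$2/\gamma_j$. Each of these contributes a factor of at most~$1+\gamma_j\leq3\gamma_j$ to~\eqref{E:Q}, and each of the others a factor of at most~$3$. Thus
\begin{equation}\label{E:Qup}
Q_{j,\cS}(\bw)\leq3^n\gamma_j^{r+\eps n}\leq\gamma_j^{r+2\eps n}.
\end{equation}
Combining~\eqref{E:M}, \eqref{E:Qlow}, and~\eqref{E:Qup} yields
\[
r\geq d-\Delta_\tau(\cS)-12\eps n .
\]
Finally, $\bV_{\cS,\cK}^T\bV_{\cS,\cK}$ has the same nonzero eigenvalues as~$\bP_{\cS,\cS}$. For~$\gamma\geq\gamma_0\geq\gamma_j/\eps$, it follows from~\eqref{E:mse} that
\[
\MSE_\gamma(\cS)\leq d-r+\frac{r}{1+\gamma/\gamma_j}\leq\Delta_\tau(\cS)+13\eps n ,
\]
which completes the proof.\hfill$\square$

\section{Applications and Examples}\label{S:Applications}

In the first two subsections, $\Omega$ is a fixed band and~$\mathbb{G}_n$ is an $n$-node member of a fixed hyperfinite family, with~$n$ running through an infinite set of integers. The weights of~$\mathbb{G}_n$ are independent random variables in~$[0,1]$ whose densities are bounded by a constant~$\rho\geq1$ that does not depend on~$n$. The \emph{error floor} of a sequence of sampling sets~$\cS_n$ is
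\[
\Phi=\lim_{\gamma\to\infty}\ \limsup_{n\to\infty}\ \frac{\MSE_\gamma(\cS_n)}n .
\]
It is the error per node that no fixed SNR removes on large graphs.

\subsection{A sampling theorem}

\begin{corollary}\label{C:sampling}
Under these assumptions, the following holds with probability one. For every sequence of sampling sets~$\cS_n$, which may depend on the weights,
\begin{equation}\label{E:floor}
\Phi=\lim_{\tau\to\infty}\ \limsup_{n\to\infty}\ \frac{\Delta_\tau(\cS_n)}n ,
\end{equation}
and these statements are equivalent:
\begin{enumerate}
\item[(a)] \textup{(Landau's condition)} $|\cS_n\cap\cU_n|\geq\ell(\cU_n)-o(n)$ for every sequence of regions with~$|\partial\cU_n|=o(n)$.
\item[(b)] The error floor is zero.
\item[(c)] For every~$\eps>0$ there are~$A>0$ and sets~$\cS_n'$ of at most~$\eps n$ nodes such that, for all large~$n$, every bandlimited signal satisfies~$\|\bx_{\cS_n\cup\cS_n'}\|^2\geq A\|\bx\|^2$.
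\end{enumerate}
\end{corollary}

\begin{proof}
The joint density of the weights is at most~$\rho^{\beta n}$. With~$C=1+\beta\log\rho$, the exceptional set in Theorem~\ref{T:main} has probability at most~$e^{-n}$. By the Borel--Cantelli lemma, almost surely, for every rational~$\eps>0$ and integer~$\tau\geq0$, \eqref{E:main} holds for all large~$n$. Letting~$n$, $\gamma$, and~$\tau$ tend to infinity in this order, and then~$\eps\to0$, gives~\eqref{E:floor}.

If the right side of~\eqref{E:floor} is zero, then~(a) follows from~\eqref{E:def}. If it exceeds some~$\theta>0$, choose~$n_1<n_2<\cdots$ with~$\Delta_m(\cS_{n_m})\geq\theta n_m$. A region attaining this deficiency has at most~$n_m/m$ boundary edges and a shortage of at least~$\theta n_m$ samples. Taking empty regions for all other~$n$ contradicts~(a). Hence~(a) and~(b) are equivalent.

If~(c) holds, then~$\MSE_\gamma(\cS_n)\leq\eps n+n/(1+\gamma A)$ for large~$n$, which gives~(b).

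Conversely, assume~(b) and let~$\eps<1/8$. Choose~$\gamma$ such that~$\MSE_\gamma(\cS_n)\leq\eps n/2$ for large~$n$. Then~$\bV_{\cS_n,\cK}^T\bV_{\cS_n,\cK}$ has~$m\leq\eps n$ eigenvalues that are at most~$1/\gamma$. Let~$\mathcal{N}$ be the corresponding space of bandlimited signals. We use the following result of Avron and Boutsidis~\cite{Avron}: if an~$n\times m$ matrix has orthonormal columns and~$m<k\leq n$, then some set of at most~$k$ rows forms a submatrix whose $m$-th singular value is at least
\[
\frac{1-\sqrt{m/k}}{1+\sqrt{n/k}} .
\]
Apply it to an orthonormal basis of~$\mathcal{N}$ with~$k=4\lceil\eps n\rceil$. For large~$n$, this gives a set~$\cS_n'$ of at most~$5\eps n$ nodes~(empty if~$m=0$) with~$\|\bm{y}_{\cS_n'}\|\geq\sqrt\eps\,\|\bm{y}\|/2$ for all~$\bm{y}\in\mathcal{N}$. Write a bandlimited signal as~$\bx=\bm{y}+\bm{z}$ with~$\bm{y}\in\mathcal{N}$ and~$\bm{z}\perp\mathcal{N}$. Then
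\[
\|\bm{z}\|\leq\sqrt\gamma\,\|\bx_{\cS_n}\|
\qquad\text{and}\qquad
\|\bm{y}\|\leq\frac{2}{\sqrt\eps}\left(\|\bx_{\cS_n'}\|+\|\bm{z}\|\right).
\]
This proves~(c) with~$5\eps$ in place of~$\eps$.
\end{proof}

\begin{remark}
The equivalence of~(a) and~(b) does not require white priors. In the general model of~\cite{Chamon}, the Fourier coefficients and the noise have diagonal covariances~$\bm{\Lambda}$ and~$\bm{\Sigma}$, and the error in reconstructing the signal is
\[
\Tr\left[\left(\bm{\Lambda}^{-1}+\bV_{\cS,\cK}^T\bm{\Sigma}_{\cS,\cS}^{-1}\bV_{\cS,\cK}\right)^{-1}\right].
\]
If the diagonal entries of~$\bm{\Lambda}$ and~$\gamma\bm{\Sigma}$ lie in~$[1/\kappa,\kappa]$ for a fixed~$\kappa$, this is within a factor~$\kappa$ of~\eqref{E:mse}.
\end{remark}

\subsection{Randomized sampling at the critical rate}

\begin{corollary}\label{C:random}
Assume in addition that each~$\mathbb{G}_n$ is connected. Given the weights, let~$\cS_n$ contain each node~$i$ independently with probability~$\pi_i$. Almost surely, \eqref{E:floor} remains true when~$|\cS\cap\cU|$ in~\eqref{E:def} is replaced by~$\pi(\cU)=\sum_{i\in\cU}\pi_i$. In particular, the choice~$\pi_i=\ell_i$, which takes~$d$ samples on average, has zero error floor.
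\end{corollary}

\begin{proof}
Since the graph is connected, a $(\delta,R)$-partition has at most~$\delta n+1$ cells. Let
\[
Z=\sum_\cB\big||\cS_n\cap\cB|-\pi(\cB)\big| .
\]
Then~$\E Z\leq\sum_\cB\sqrt{|\cB|}\leq\sqrt{n(\delta n+1)}$. Changing the status of one node changes~$Z$ by at most~$1$. The bounded differences inequality and the Borel--Cantelli lemma give~$\limsup Z/n\leq\sqrt\delta$ almost surely.

The cells are connected, so a region~$\cU$ splits at most~$|\partial\cU|$ of them. Hence
\[
\big||\cS_n\cap\cU|-\pi(\cU)\big|\leq Z+R\,|\partial\cU|\qquad\text{for all }\cU .
\]
Either version of the deficiency at capacity~$\tau+R$ is thus at most the other at capacity~$\tau$ plus~$Z$. Let~$n\to\infty$, then~$\tau\to\infty$, and then~$\delta\to0$ along a sequence. For~$\pi_i=\ell_i$, the modified deficiency is identically zero.
\end{proof}

The logarithmic oversampling in~\cite{Puy} guarantees stability for every signal on every graph. Corollary~\ref{C:random} shows that, for the average error on the graphs considered here, no oversampling is needed. It also settles when uniform sampling at a rate~$p$ has zero floor on these graphs: this happens exactly when~$\ell(\cU_n)\leq p|\cU_n|+o(n)$ for all regions with~$o(n)$ boundary edges.

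\subsection{Aliasing at exceptional weights}

The exceptional set in Theorem~\ref{T:main} cannot be removed. Take two cycles of length~$m$, a multiple of~$6$, and join corresponding nodes by rungs. This circular ladder is planar, has degree~$3$, and has~$n=2m$ nodes. Give every edge weight~$1$ and let~$\Omega=[0,1]$.

Signals that agree on the two cycles have eigenvalues~$2-2\cos(2\pi i/m)$, and signals with opposite signs on them have eigenvalues at least~$2$. So~$d=m/3+1$, and every bandlimited signal takes the same value at both ends of each rung. Let~$\cS$ consist of both ends of every sixth rung. Then~$\bV_{\cS,\cK}$ has rank at most~$m/6$, and
\[
\MSE_\gamma(\cS)\geq n/12\qquad\text{for every }\gamma .
\]

On the other hand, symmetry gives~$\ell_i=d/n$. Divide the ladder into~$m/6$ cells of six consecutive rungs. Each has~$12$ nodes, two samples, and leverage~$2+6/m$. A region~$\cU$ splits at most~$|\partial\cU|$ cells, so~$\Delta_{12}(\cS)\leq1$. This set satisfies Landau's condition and still aliases. By Corollary~\ref{C:sampling}, the gap between the error floor and the deficiency closes once the weights are drawn independently and uniformly from~$[1-\xi,1]$, for any fixed~$0<\xi\leq1$.

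\section{Conclusion}

This work related the interpolation error of an arbitrary sampling set to a minimum cut. The lower bound holds on every weighted graph~(Theorem~\ref{T:lower}). The upper bound holds for a fixed Laplacian band on hyperfinite graphs, outside an exponentially small set of weights, above an SNR that is independent of the size of the graph~(Theorem~\ref{T:main}). In that setting, the error floor is determined by how the samples are spread relative to the leverage scores, through a function that is exactly supermodular.

Three questions remain open. The threshold~$\gamma_0$ comes from repeated use of a non-quantitative lemma, and we do not know whether the upper bound holds at a capacity comparable to~$\log\gamma$. The additive error~$\eps n$ leaves out bandwidths that are~$o(n)$. Finally, the deficiency is defined on any graph, but our proof of the upper bound needs small cuts, and we do not know whether it extends to sparse expanders with generic weights.

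\appendices

\section{Proof of Lemma~\ref{L:minors}}\label{A:minors}

Let the graph have~$m$ nodes. The case~$m=1$ is trivial, so assume~$m\geq2$. Treat the weights as indeterminates and set
\[
\chi(\lambda)=\lambda^{-1}\det\left[\lambda\bI-\bL(\bw)\right].
\]
This polynomial is monic of degree~$m-1$ in~$\lambda$ and homogeneous in~$(\lambda,\bw)$. It has degree exactly one in each~$w_e$, because~$w_e$ multiplies a matrix of rank one and the coefficient of~$\lambda^{m-2}$ is~$-2\sum_ew_e$. Since the graph is connected, $\chi(0)$ is not the zero polynomial.

\emph{Irreducibility.}
Suppose that~$\chi=\chi_1\chi_2$ over the field~$\mathbb{R}(\bw)$, with monic factors of positive degree. By Gauss's lemma, both are polynomials in~$(\lambda,\bw)$, and they are homogeneous because~$\chi$ is. Each~$w_e$ occurs in exactly one factor. Each factor contains some~$w_e$, since it would otherwise be a power of~$\lambda$. By connectivity, there are adjacent edges~$e$ and~$e'$ such that~$w_e$ occurs in~$\chi_1$ and~$w_{e'}$ in~$\chi_2$.

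Set~$w_e=x$, $w_{e'}=y$, and all other weights to zero. This leaves a path on three nodes, so
\[
\chi_1(\lambda;x)\,\chi_2(\lambda;y)=\lambda^{m-3}\left[\lambda^2-2(x+y)\lambda+3xy\right].
\]
At~$y=0$ the factor~$\chi_2$ is a power of~$\lambda$, so~$\chi_1(2x;x)=0$ identically. But the bracket equals~$-xy$ at~$\lambda=2x$, a contradiction. Hence~$\chi$ is irreducible. Its roots~$\lambda_1,\dots,\lambda_{m-1}$ in a splitting field are distinct and nonzero, and its Galois group acts transitively on them.

\emph{The Galois group.}
We show by induction that the group contains all permutations of the roots. This is clear for~$m=2$. For~$m\geq3$, choose a node whose removal leaves a connected graph, and let~$\tilde\chi$ be the polynomial of that graph. Setting the weights at this node to zero turns~$\chi$ into~$\lambda\tilde\chi$. This polynomial has distinct roots, and by induction its Galois group consists of all permutations that fix the root~$0$.

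We now use the classical specialization theorem~\cite[Sec.~8.10]{Waerden}: if a monic polynomial over a unique factorization domain has no multiple roots modulo a prime ideal, then, for a suitable numbering of the roots, the Galois group of the reduced polynomial is a subgroup of that of the original. The group of~$\chi$ therefore contains every permutation that fixes one particular root. Being transitive, it is the full symmetric group.

\emph{The minors.}
This part follows the idea of~\cite{Emmrich}. Since~$\lambda_1$ is a simple eigenvalue, some column~$\bm{\psi}(\lambda)$ of the adjugate of~$\lambda\bI-\bL$ is nonzero at~$\lambda_1$. By conjugation, $\bm{\psi}(\lambda_i)$ is an eigenvector for every~$i$. The matrix
\[
\bm{\Psi}=\left[\ \bm1\ \ \bm{\psi}(\lambda_1)\ \cdots\ \bm{\psi}(\lambda_{m-1})\ \right]
\]
is thus invertible, and the Galois group permutes its last~$m-1$ columns in all possible ways. These columns span the vectors whose entries sum to zero.

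Fix a set of~$k$ rows, with~$1\leq k\leq m-1$. Any vector on these rows extends to one whose entries sum to zero, so some~$k\times k$ minor that avoids the first column is nonzero. The first column is nonzero on these rows and can be completed to a basis by other columns, so some minor that uses the first column is nonzero as well. The Galois group is transitive on the column sets of each of these two kinds. Hence every minor of~$\bm{\Psi}$ is nonzero.

The product of the squares of all these minors is a symmetric polynomial in~$\lambda_1,\dots,\lambda_{m-1}$ with coefficients in~$\mathbb{R}[\bw]$. It is therefore a nonzero polynomial in~$\bw$. The discriminant of~$\lambda\chi$ is also a nonzero polynomial in~$\bw$. So is~$\det[\omega\bI-\bL(\bw)]$ for each cutoff~$\omega$, since it equals~$\omega^m$ at~$\bw=\bm0$. For almost every real~$\bw$, none of these polynomials vanishes. The spectrum is then simple and avoids the cutoffs, and the columns of~$\bV$ are, up to order, nonzero multiples of those of~$\bm{\Psi}$. Every square submatrix of~$\bV$ is therefore invertible.\hfill$\square$

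\end{document}
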